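\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kk}{\Bbbk}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\rk}{rk}
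\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Bc}{Bar}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\begin{document}

\title[Stable refinement of decompositions]{Stable Refinement of Decompositions of Multiparameter Persistence Modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study direct sums of persistence modules under the algebraic $1$-Wasserstein distance $d$. The modules are indexed by a poset with a measure, they are pointwise finite-dimensional, and their weight, the integral of the dimension, is finite. We prove that the refinement property in the Krull--Schmidt theorem is stable, with a modulus that is independent of the pointwise dimensions, the poset and the field. If $M_1\oplus M_2$ and $N_1\oplus N_2$ have total weight $m$ and distance $\eps>0$, then the two decompositions have a common refinement up to an error $Cm/\log(2m/\eps)$. For any finite number of summands and pointwise dimension at most $r$, the error is at most $2r\eps$. Both bounds are optimal up to constants, already for two parameters. Over an infinite field we also prove that $d$ is translation invariant. From the first bound we deduce that the limits of weighted sums of modules, in the seminorm dual to the additive Lipschitz invariants, form a Riesz cone. For one parameter this is the cone of $1$-finite relative Radon measures studied by Bubenik and Elchesen.
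\end{abstract}

\subjclass{Primary: 55N31, 16G20; Secondary: 49Q22, 46A40}

\maketitle

\tableofcontents

\section{Introduction}

A one-parameter persistence module is described by its barcode, and two barcodes are compared by solving a transportation problem in which bars may be created and discarded. Building on \cite{FG,DL}, Bubenik and Elchesen \cite{BE24} developed this problem for a metric space with a distinguished subset. They showed that the relevant measures form a Riesz cone. For boundedly compact spaces they also showed that the $1$-Wasserstein distance is translation invariant and extends to a norm dual to the Lipschitz functions. One of their intended examples is the set of indecomposable multiparameter persistence modules.

With two or more parameters, this example meets an obstacle. The formal sum of the indecomposable summands does not depend continuously on the module, since an arbitrarily small change can join large summands into one. In fact, for the interleaving distance, the indecomposables are dense among the finitely presented modules \cite{BS}. So the structure found in \cite{BE24} cannot be transferred to modules through their decompositions. We ask whether the modules have this structure nonetheless. The central question is the following: if two direct sums are close, do they nearly have a common refinement?

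\subsection*{Summary of our results}

Fix a field $\kk$ and a poset with a measure $\mu$. We work in an abelian category $\cA$ of pointwise finite-dimensional modules of finite \emph{weight} $w(M)=\int\dim M_p\,d\mu(p)$ (Section~\ref{sec:modules}). The main example is the category $\cA_n$ of finitely presented modules over $\R^n$ with bounded support, with Lebesgue measure. The distance $d(M,N)$ is the infimum, over zigzags of morphisms from $M$ to $N$, of the total weight of their kernels and cokernels \cite{BSS}. On $\cA_1$ it is the $1$-Wasserstein distance between barcodes.

We compare decompositions by a transportation problem in which the things transported are modules. Let $\bM=(M_1,\dots,M_k)$ and $\bN=(N_1,\dots,N_l)$ have direct sums $M$ and $N$. Define
\begin{equation}\label{eq:rho}
\rho(\bM,\bN)=\inf_{(X_{ij})}\ \sum_i d\Bigl(M_i,\bigoplus_jX_{ij}\Bigr)+\sum_j d\Bigl(N_j,\bigoplus_iX_{ij}\Bigr),
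\end{equation}
where the infimum is over $k\times l$ arrays of modules. The Krull--Schmidt theorem implies that $\rho=0$ if $M\cong N$. Our main result is a stable version of this fact.

\begin{theorem}[Theorems~\ref{thm:linear} and~\ref{thm:log}]\label{thm:intro-main}
Let $m=w(M)+w(N)$ and $\eps=d(M,N)$.
\begin{enumerate}
\item If $k=l=2$ and $\eps>0$, then $\rho(\bM,\bN)\le Cm/\log_2(2m/\eps)$, where $C$ is an absolute constant.
\item If $M$ and $N$ have pointwise dimension at most $r$, then $\rho(\bM,\bN)\le 2r\eps$ for all $k$ and $l$.
\end{enumerate}
\end{theorem}

Iterating (1) gives a modulus of continuity for each fixed $k$ and $l$ that is also independent of the dimensions (Corollary~\ref{cor:kl}). No such modulus is uniform in $k$ and $l$ (Example~\ref{ex:crown}). Neither the logarithm nor the factor $r$ can be improved.

\begin{theorem}[Theorem~\ref{thm:sharp}]
Over every field there is a sequence of examples in $\cA_2$, with $k=l=2$, $\eps/m\to0$ and $r\to\infty$, for which both bounds in Theorem~\ref{thm:intro-main} are attained up to absolute constants.
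\end{theorem}

Let $\Bc(M)$ be the formal sum of the indecomposable summands of $M\in\cA_n$, and let $W_1$ be the relative Wasserstein distance between such sums, with ground metric $d$. Say that $M$ is \emph{$h$-robust} if $d(M,A\oplus B)\ge h\min(w(A),w(B))$ for all $A$ and $B$. Each indecomposable in $\cA_n$ is $h$-robust for some $h>0$ that depends on the module (Proposition~\ref{prop:robust}). We obtain the following substitute for the one-parameter isometry theorem.

\begin{corollary}[Theorem~\ref{thm:barcodes}]
If $M,N\in\cA_n$ have pointwise dimension at most $r$ and all of their indecomposable summands are $h$-robust, then
\[
d(M,N)\le W_1(\Bc(M),\Bc(N))\le 2r(1+4/h)\,d(M,N).
\]
\end{corollary}

Cancellation, another consequence of the Krull--Schmidt theorem, is stable with no loss when the field is infinite.

\begin{theorem}[Theorem~\ref{thm:cancel}]
If $\kk$ is infinite, then $d(M\oplus Q,N\oplus Q)=d(M,N)$ for all $M,N,Q\in\cA$.
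\end{theorem}

Next we turn to linear functionals and limits. For a formal real combination $x$ of modules, let $\norm{x}$ be the supremum of $\Lambda(x)$ over the real-valued invariants $\Lambda$ that are additive on direct sums and $1$-Lipschitz for $d$.

\begin{theorem}[Theorems~\ref{thm:duality} and~\ref{thm:embedding}]
For $M,N\in\cA$, $\norm{[M]-[N]}=\lim_{k}\frac1k d(M^{k},N^{k})$. For $\cA=\cA_n$, $\norm{-}$ is a norm on the formal real combinations of indecomposables, and it induces the same topology on isomorphism classes of modules as $d$.
\end{theorem}

Let $\hat\cS$ be the completion of the monoid of modules under $d$. Let $\hat\cC$ be the completion of the cone of nonnegative combinations of modules under $\norm{-}$. For $\cA_1$, the cone $\hat\cC$ consists of the $1$-finite relative Radon measures on the half-plane of intervals. In general, a Cauchy sequence in this cone need not have convergent barcodes (Remark~\ref{rem:generic}). Since Theorem~\ref{thm:intro-main}(1) does not involve the pointwise dimensions, it survives the passage to the limit and gives the following.

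\begin{theorem}[Theorem~\ref{thm:riesz}]
The monoid $\hat\cS$ is cancellative, and any two of its elements have a greatest common summand. The cone $\hat\cC$ is a Riesz cone. It is isomorphic to the positive cone of an $L^1$ space, with the weight corresponding to the integral.
\end{theorem}

We leave three questions open. We do not determine the optimal modulus when $k>2$ or $l>2$. We do not decide whether $d$ is exactly translation invariant over finite fields. We also give no lower bound for $\norm{[M]-[N]}$ in terms of $d(M,N)$ that is uniform in $M$ and $N$.

\subsection*{Application to topological data analysis}

The pointwise dimensions of a module computed from a sample typically grow with the size of the sample. An estimate whose constant grows with these dimensions therefore gives little information about large samples at a fixed level of noise. Theorem~\ref{thm:intro-main}(1) bounds the relative error $\rho/m$ by a function of the relative error $\eps/m$ alone. It applies to interleaved modules through Remark~\ref{rem:interleaving}. Averages of modules and their limits belong to $\hat\cC$. By the last theorem, a difference of two such limits has a unique decomposition into disjoint positive and negative parts, as a difference of persistence measures does.

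\subsection*{Related work}

The distance $d$ was introduced by Bubenik, Scott and Stanley \cite{BSS}, who call it a path metric and prove the one-parameter isometry theorem. Related algebraic distances are studied in \cite{ST,GNOW,AGRS,BL}, and we take the name algebraic Wasserstein distance from \cite{ST}. Translation invariance for formal sums on a metric pair is proved in \cite{BE22}. Signed barcodes \cite{BOO,OS} give measures associated with multiparameter modules, but they do not determine the module.

The closest earlier result is due to Bjerkevik \cite{Bje}. He proposed common refinements as the right form of stability for decompositions, and proved such stability for the interleaving distance with a loss linear in the pointwise dimension. Theorem~\ref{thm:intro-main}(2) is a Wasserstein counterpart of his theorem, and its short proof is modeled on his pruning construction. To our knowledge, no bound independent of the dimension was known for general modules. The proof of Theorem~\ref{thm:intro-main}(1) uses Fitting's decomposition and the classical identities for a pair of projections \cite[Chapter I]{Kat}. The proof of translation invariance is related to cancellation by elimination in block matrices, as in \cite{Eva}.

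Elek \cite{Ele} studied limits of finite-dimensional representations in the weaker topology of rank functions. The approximation in Example~\ref{ex:crown} is of the kind that occurs in his work on hyperfiniteness. Multiplicities of summands in restrictions to finite subposets, which we use in Section~\ref{sec:duality}, are studied as invariants in \cite{ABH}. The monoid arguments in Section~\ref{sec:limits} go back to \cite{Tar}; see also \cite{Goo}.

\section{Background}

In this section we fix notation and recall known results. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Any dependence on other data is shown by a subscript.

\subsection{Persistence modules}\label{sec:modules}

Let $\kk$ be a field and let $P$ be a poset with a measure $\mu$. Consider the functors from $P$ to finite-dimensional $\kk$-vector spaces. Let $\cA$ be a nonempty full subcategory of these that is closed under isomorphisms, finite direct sums, kernels and cokernels. We assume that $p\mapsto\dim M_p$ is integrable for each $M\in\cA$, and we denote its integral by $w(M)$.

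All modules, submodules and subquotients are understood to belong to $\cA$. Images, preimages, finite sums and finite intersections of submodules belong to $\cA$ and are computed pointwise. The weight is additive on short exact sequences. We write $M^k$ for the direct sum of $k$ copies of $M$.

A pointwise finite-dimensional module is a direct sum of indecomposables with local endomorphism rings \cite{BCB}. By Azumaya's theorem the summands are unique up to isomorphism and reindexing. Grouping them, we obtain the following.

\begin{lemma}\label{lem:KS}
If $\bigoplus_{i=1}^kM_i\cong\bigoplus_{j=1}^lN_j$, then there are modules $X_{ij}$ with $M_i\cong\bigoplus_jX_{ij}$ and $N_j\cong\bigoplus_iX_{ij}$.
\end{lemma}

Here $X_{ij}\in\cA$ because it is the kernel of an idempotent endomorphism of $M_i$.

\subsection{The algebraic Wasserstein distance}

The \emph{cost} of a morphism $f$ is $w(\ker f)+w(\coker f)$. Let $d(M,N)$ be the infimum of the total cost of a finite zigzag of morphisms in $\cA$ from $M$ to $N$. Then $d$ is a pseudometric, and
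\begin{equation}\label{eq:basic}
\begin{gathered}
\abs{w(M)-w(N)}\le d(M,N),\qquad d(M,0)=w(M),\\
d(M\oplus M',N\oplus N')\le d(M,N)+d(M',N').
\end{gathered}
\end{equation}
If $L$ is a subquotient of $M$, then $d(M,L)=w(M)-w(L)$. Every morphism factors through its image with no change in cost. So to prove that an invariant is Lipschitz, it suffices to consider passing to a submodule and passing to a quotient.

\subsection{Metric pairs and Riesz cones}

A \emph{metric pair} is a metric space with a closed subset, which acts as a reservoir in the definition of the relative Wasserstein distance $W_1$ \cite{BE24}. We use the pair that consists of the isomorphism classes of indecomposables in $\cA_n$ and the zero module, with the subset $\{0\}$. The distance is $d$, which is a metric on this set by Theorem~\ref{thm:embedding}. For finite sums of Dirac measures the transportation problem has an integral solution. Thus $W_1(\sum_i\delta_{M_i},\sum_j\delta_{N_j})$ is the least cost of a partial matching, where a matched pair costs $d(M_i,N_j)$ and an unmatched module costs its weight.

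A commutative monoid is preordered by setting $x\le y$ if $x+z=y$ for some $z$. A \emph{Riesz cone} \cite{BE24} is a cancellative convex cone that has pairwise suprema for this order, with $(x\vee y)+z=(x+z)\vee(y+z)$. The positive cone of a Riesz space is a Riesz cone.

\subsection{Grids}\label{sec:grids}

Given finitely many modules in $\cA_n$, there is a half-open box outside of which they vanish, and a partition of each of its sides into finitely many half-open intervals, such that all structure maps within a product cell are isomorphisms. Let $\Gamma$ be the finite poset of cells. On the box, each of the given modules is the pullback of a representation of $\Gamma$. Pullback along a product of monotone surjections of totally ordered sets is fully faithful. Hence restriction to a finite product grid in the box that meets every cell is fully faithful on the given modules.

Choose a point uniformly from each interval of each side, independently, and let $G$ be the product grid. We call $G$ the \emph{random grid} and identify it with $\Gamma$ as a poset. Each of its points is uniformly distributed in its cell. Therefore
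\begin{equation}\label{eq:sampling}
\E\sum_{p\in G}\phi(p)\le C_\Gamma\int\phi\,d\mu
\end{equation}
for all measurable $\phi\ge0$.

\section{Relations}

In this section we replace a zigzag of morphisms by a single relation.

\subsection{Linear relations}

For subspaces $A,B$ of a finite-dimensional vector space, let
\[
\delta(A,B)=\dim(A+B)-\dim(A\cap B).
\]

\begin{lemma}\label{lem:grassmann}
The function $\delta$ is a metric. Dimension, and image and preimage under a linear map, are $1$-Lipschitz for $\delta$. Sum and intersection are $1$-Lipschitz in each argument.
\end{lemma}

\begin{proof}
Join two subspaces by an edge if one has codimension one in the other. The function $\delta(-,B)$ changes by one along an edge, and there is a path of length $\delta(A,B)$ from $A$ to $B$ through $A\cap B$. So $\delta$ is the metric of this graph. Dimension changes by one along an edge, and each of the other operations sends an edge to an edge or a vertex.
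\end{proof}

A \emph{relation} from $V$ to $W$ is a subspace $R\subset V\oplus W$. Let $\dom R\subset V$ and $\im R\subset W$ be its projections, let $\ker R=\{v\mid (v,0)\in R\}$, and let $R^{-1}\subset W\oplus V$ be its transpose. Then $R$ induces an isomorphism $\dom R/\ker R\cong\im R/\ker R^{-1}$. The dimension of these spaces is the \emph{rank} of $R$. We have
\begin{equation}\label{eq:rank}
\rk R=\dim\dom R+\dim\im R-\dim R.
\end{equation}
The \emph{defect} of $R$ is
\[
\df R=\dim V+\dim W-2\rk R.
\]
It is at least $\abs{\dim V-\dim W}$, and it vanishes exactly when $R$ is the graph of an isomorphism. We identify a linear map with its graph. Its defect is then $\dim\ker+\dim\coker$.

The composite $SR$ of $R\subset V\oplus W$ and $S\subset W\oplus U$ is the projection of $(R\oplus U)\cap(V\oplus S)$ to $V\oplus U$. By Lemma~\ref{lem:grassmann}, it is $1$-Lipschitz in each argument.

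\subsection{Relations between modules}

A relation from a module $M$ to a module $N$ is a submodule $R\subset M\oplus N$. All of the operations above apply to such relations, stay within $\cA$, and are computed pointwise.

\begin{proposition}\label{prop:relations}
For all modules $M$ and $N$,
\[
d(M,N)=\inf_R\int\df R_p\,d\mu(p)=\inf_L\bigl(w(M)+w(N)-2w(L)\bigr),
\]
where $R$ ranges over the relations from $M$ to $N$, and $L$ ranges over the modules that are isomorphic to subquotients of both.
\end{proposition}

\begin{proof}
A relation $R$ gives the common subquotient $L=\dom R/\ker R$. Conversely, the fiber product of two surjections onto $L$ from submodules of $M$ and $N$ is a relation with $\rk R_p=\dim L_p$. So the two infima agree. Call their value $d'(M,N)$. Since $d(M,N)\le d(M,L)+d(L,N)$, we have $d\le d'$.

Taking $L$ to be the image of a morphism shows that $d'$ is at most its cost. So it remains to prove the triangle inequality for $d'$. Let $L_1=D_1/K_1$ and $L_2=D_2/K_2$ be subquotients of $M'$ that are also subquotients of $M$ and $N$, respectively. Then
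\[
L=(D_1\cap D_2)/(K_1\cap D_2+D_1\cap K_2)
\]
is a subquotient of both $L_1$ and $L_2$. Since $w(D_1\cap D_2)\ge w(D_1)+w(D_2)-w(M')$, we have $w(L)\ge w(L_1)+w(L_2)-w(M')$. This gives $d'(M,N)\le d'(M,M')+d'(M',N)$.
\end{proof}

\begin{remark}\label{rem:interleaving}
For $M\in\cA_n$ and a vector $v\ge0$, let $L_p=\im(M_{p-v}\to M_{p+v})$ and let $\tau_v(M)=w(M)-w(L)$. If $M$ and $N$ are $v$-interleaved, then the morphism defining $L$ factors through both $M$ and $N$. So $L$ is a common subquotient. Averaging the resulting bound with the symmetric one gives $d(M,N)\le\tau_v(M)+\tau_v(N)$.
\end{remark}

\section{Translation invariance}

In this section we remove a common summand $Q$ from a relation by requiring its two $Q$-coordinates to be proportional. A suitable constant of proportionality is provided by the following lemma.

\begin{lemma}\label{lem:pencil}
Let $u,v:V\to W$ be linear maps and let $T\subset\kk$ be a set with $q$ elements, $1\le q<\infty$. Then
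\[
\frac1q\sum_{t\in T}\rk(v-tu)\ge\max(\rk u,\rk v)-\frac{\dim W}{q}.
\]
\end{lemma}

\begin{proof}
Let $s$ be the rank of $v-tu$ over $\kk(t)$. The constant and top coefficients of its minors show that $s\ge\rk v$ and $s\ge\rk u$. Fix a nonzero $s\times s$ minor. It is a polynomial of degree at most $s\le\dim W$, and it vanishes to order at least $s-\rk(v-t_0u)$ at each $t_0\in\kk$. Summing over $t_0\in T$ gives the result.
\end{proof}

\begin{theorem}\label{thm:cancel}
If $\kk$ has at least $q$ elements, then
\[
d(M\oplus Q,N\oplus Q)\le d(M,N)\le d(M\oplus Q,N\oplus Q)+\frac{4w(Q)}{q}.
\]
In particular, if $\kk$ is infinite, then $d$ is translation invariant.
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:basic}. For the second, let $R$ be a relation from $M\oplus Q$ to $N\oplus Q$, with projections $(a,u):R\to M\oplus Q$ and $(b,v):R\to N\oplus Q$. For $t\in\kk$ let $z_t=v-tu$, and let $R^t=(a,b)(\ker z_t)$. This is a relation from $M$ to $N$.

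Fix $p\in P$ and omit it from the notation. For any linear map $g$ defined on $R$, we have $\dim g(\ker z_t)=\rk(g,z_t)-\rk z_t$. So \eqref{eq:rank} gives
\begin{align*}
\rk R^t&=\rk(a,z_t)+\rk(b,z_t)-\rk(a,b,z_t)-\rk z_t\\
&\ge\rk(a,z_t)+\rk(b,z_t)-\dim R-\dim Q.
\end{align*}
Average over a set $T$ of $q$ scalars. Since $\rk(a,z_t)=\rk a+\rk(z_t|_{\ker a})$, Lemma~\ref{lem:pencil} shows that the average of $\rk(a,z_t)$ is at least $\rk(a,u)-\dim Q/q$. Likewise, the average of $\rk(b,z_t)$ is at least $\rk(b,v)-\dim Q/q$. By \eqref{eq:rank}, $\rk R=\rk(a,u)+\rk(b,v)-\dim R$. Hence the average of $\rk R^t$ is at least $\rk R-\dim Q-2\dim Q/q$. That is,
\[
\frac1q\sum_{t\in T}\df R^t_p\le\df R_p+\frac{4\dim Q_p}{q}.
\]
Integrate and apply Proposition~\ref{prop:relations}.
\end{proof}

\begin{corollary}
If $\kk$ is infinite, then $d$ extends to a translation invariant pseudometric on the Grothendieck group of $(\cA,\oplus)$. The distance from $[M]-[N]$ to $[M']-[N']$ is $d(M\oplus N',M'\oplus N)$.
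\end{corollary}

\section{Couplings of decompositions}

In this section we prove Theorem~\ref{thm:intro-main}. The field is arbitrary. Throughout, $\bM=(M_1,\dots,M_k)$ and $\bN=(N_1,\dots,N_l)$ have direct sums $M$ and $N$.

\begin{definition}
A \emph{coupling} of $\bM$ and $\bN$ is a $k\times l$ array of modules $(X_{ij})$. Its \emph{cost} is the sum in \eqref{eq:rho}, and $\rho(\bM,\bN)$ is the infimum of the costs.
\end{definition}

By \eqref{eq:basic} and the zero coupling, $d(M,N)\le\rho(\bM,\bN)\le w(M)+w(N)$.

\subsection{Modules of bounded dimension}

\begin{theorem}\label{thm:linear}
If $\dim M_p\le r$ and $\dim N_p\le r$ for all $p$, then $\rho(\bM,\bN)\le2r\,d(M,N)$.
\end{theorem}

\begin{proof}
Let $R$ be a relation from $M$ to $N$. Let $D_i=M_i\cap\dom R$, let $K_i$ be the projection of $\ker R$ to $M_i$, and let $M_i'=D_i/(D_i\cap K_i)$. Define $D_j'\subset N_j$ and its quotient $N_j'$ in the same way from $R^{-1}$. Let $R'$ be the image of $R\cap(\bigoplus_iD_i\oplus\bigoplus_jD_j')$ in $M'\oplus N'$, where $M'=\bigoplus_iM_i'$ and $N'=\bigoplus_jN'_j$.

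At a point where $R_p$ is an isomorphism, this operation changes nothing. At any other point, one of $\dom R_p$, $\im R_p$ is a proper subspace, or both are full and one of $\ker R_p$, $\ker R_p^{-1}$ is nonzero. In each case $\dim M'_p+\dim N'_p<\dim M_p+\dim N_p$.

After $2r$ repetitions the relation is therefore an isomorphism at every point. We obtain subquotients $\tilde M_i$ of $M_i$ and $\tilde N_j$ of $N_j$ with isomorphic direct sums. They have the same dimensions as $M_i$ and $N_j$ outside the set $F=\{p\mid\df R_p\ge1\}$. Apply Lemma~\ref{lem:KS} to these subquotients. As a coupling of $\bM$ and $\bN$, the resulting array has cost
\[
\sum_i\bigl(w(M_i)-w(\tilde M_i)\bigr)+\sum_j\bigl(w(N_j)-w(\tilde N_j)\bigr)\le2r\mu(F)\le2r\int\df R_p\,d\mu(p).
\]
The result follows from Proposition~\ref{prop:relations}.
\end{proof}

\subsection{Modules of arbitrary dimension}

The previous proof may discard a whole vector space because of a defect of one. We now give a construction that uses the relation a limited number of times.

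Let $V=V_1\oplus V_2$ and $W=W_1\oplus W_2$ be vector spaces, let $\pi_i$ denote the projections to the summands, and let $R\subset V\oplus W$ be a relation. Write $\bar\imath=3-i$. Define
\begin{align*}
R_{ij}&=\{(v,\pi_jw)\mid (v,w)\in R,\ v\in V_i\}\subset V_i\oplus W_j,\\
S_i&=\{(w,\pi_iv)\mid (v,w)\in R,\ w\in W_i\}\subset W_i\oplus V_i.
\end{align*}
Fix an integer $L\ge1$. Let $K_i,I_i\subset V_i$ be the kernel and image of $(S_iR_{ii})^L$. Let $K_i',I_i'\subset W_i$ be the kernel and image of $(R_{ii}S_i)^L$. For $i=1,2$, consider
\begin{enumerate}
\item[(a)] the addition map $K_i\oplus I_i\to V_i$;
\item[(b)] the addition map $K_i'\oplus I_i'\to W_i$;
\item[(c)] the relation $R_{ii}\cap(I_i\oplus I_i')$ from $I_i$ to $I_i'$;
\item[(d)] the relation $R_{i\bar\imath}\cap(K_i\oplus K'_{\bar\imath})$ from $K_i$ to $K'_{\bar\imath}$.
\end{enumerate}
Let $\Delta_L(R)$ be the sum of the defects of these eight relations.

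\begin{lemma}\label{lem:exact}
If $R$ is an isomorphism, then $\sum_{s\ge0}\Delta_{2^s}(R)\le6\dim V$.
\end{lemma}

\begin{proof}
Identify $W$ with $V$ using $R$. Let $e_i$ and $f_i$ be the idempotents of the two decompositions. Then $R_{ij}=f_j|_{V_i}$ and $S_i=e_i|_{W_i}$. Let
\[
g=1-(e_1-f_1)^2=e_1f_1e_1+e_2f_2e_2=f_1e_1f_1+f_2e_2f_2.
\]
This operator commutes with all four idempotents. It restricts to $S_iR_{ii}$ on $V_i$ and to $R_{ii}S_i$ on $W_i$. So $K=\ker g^L$ and $I=\im g^L$ are invariant under the idempotents, and
\[
K=K_1\oplus K_2=K_1'\oplus K_2',\qquad I=I_1\oplus I_2=I_1'\oplus I_2'.
\]
Let $\eta_L=\dim(K\cap I)=\rk g^L-\rk g^{2L}$.

The addition map $K\oplus I\to V$ is a map between spaces of equal dimension, and its kernel has dimension $\eta_L$. Hence the maps in (a) have total defect $2\eta_L$, and so do the maps in (b).

The direct sum of the relations in (c) is the restriction of $f_1e_1+f_2e_2$ to an endomorphism of $I$. Since
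\[
(e_1f_1+e_2f_2)(f_1e_1+f_2e_2)=g,
\]
its kernel is contained in $K\cap I$. So its defect is at most $2\eta_L$.

The direct sum of the relations in (d) is the restriction of $f_2e_1+f_1e_2$ to an endomorphism of $K$. We have
\[
(e_1f_2+e_2f_1)(f_2e_1+f_1e_2)=1-g,
\]
and $g$ is nilpotent on $K$. So this endomorphism is invertible.

Thus $\Delta_L(R)\le6\eta_L$. The sum of $\eta_L$ over the powers of two telescopes, and it is at most $\dim V$.
\end{proof}

\begin{lemma}\label{lem:approx}
For every relation $R$ and every integer $J\ge1$,
\[
\sum_{s=0}^{J-1}\Delta_{2^s}(R)\le3(\dim V+\dim W)+C2^J\df R.
\]
\end{lemma}

\begin{proof}
Let $e=\df R$ and $D=\max(\dim V,\dim W)$, so that $2D\le\dim V+\dim W+e$. Add a summand to $V_1$ or to $W_1$ so that both spaces have dimension $D$, and keep the same subspace $R$. This does not change $R_{ij}$, $S_i$, or the kernels and images above. It can only increase $\Delta_L(R)$.

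Choose a complement of $\ker R$ in $\dom R$ and lift it linearly to $R$. The lift is the graph of an injective map, and it has dimension $\rk R$. Extend this map to an isomorphism $T$. Then
\[
\delta(R,T)\le(\dim R-\rk R)+(D-\rk R)\le2e.
\]
By Lemma~\ref{lem:grassmann}, replacing $R$ by $T$ moves each $R_{ij}$ and $S_i$ by at most $2e$. Hence it moves each of $K_i,I_i,K_i',I_i'$ by at most $4Le$. By \eqref{eq:rank}, each of the eight defects is a fixed integer combination of dimensions of subspaces obtained from these by a bounded number of sums, intersections and projections. Therefore $\Delta_L(R)\le\Delta_L(T)+CLe$. Sum over $L=2^s$ and apply Lemma~\ref{lem:exact} to $T$.
\end{proof}

\begin{theorem}\label{thm:log}
Let $k=l=2$, $m=w(M)+w(N)$ and $\eps=d(M,N)$. For every integer $J\ge1$,
\begin{equation}\label{eq:log}
\rho(\bM,\bN)\le\frac{3m+C2^J\eps}{J}.
\end{equation}
Hence $\rho(\bM,\bN)=0$ if $\eps=0$, and $\rho(\bM,\bN)\le Cm/\log_2(2m/\eps)$ if $\eps>0$.
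\end{theorem}

\begin{proof}
Let $R$ be a relation from $M$ to $N$. For each $L$, the construction above gives submodules $K_i,I_i\subset M_i$ and $K_i',I_i'\subset N_i$, and (a)--(d) are relations between modules. Let $X_{ii}=I_i$ and $X_{i\bar\imath}=K_i$.

The sum of row $i$ is $K_i\oplus I_i$, which is related to $M_i$ by (a). The sum of column $j$ is $K_{\bar\jmath}\oplus I_j$. It is related to $K_j'\oplus I_j'$ by (c) and (d), and the latter is related to $N_j$ by (b). By Proposition~\ref{prop:relations}, the cost of this coupling is at most $\int\Delta_L(R_p)\,d\mu(p)$.

Average over $L=1,2,4,\dots,2^{J-1}$, apply Lemma~\ref{lem:approx} at each point, and take the infimum over $R$. This gives \eqref{eq:log}. If $\eps=0$, let $J\to\infty$. Otherwise $0<\eps\le m$, and we take $J=\lfloor\log_2(2m/\eps)\rfloor$.
\end{proof}

\begin{corollary}\label{cor:kl}
For all $k,l$ and $\eta>0$ there is an $\eps>0$, depending only on $k$, $l$ and $\eta$, with the following property. If $w(M)+w(N)\le m$ and $d(M,N)\le\eps m$, then $\rho(\bM,\bN)\le\eta m$.
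\end{corollary}

\begin{proof}
We may assume that $m>0$. We use induction on $k+l$. If $k=1$ or $l=1$, then $\rho=d(M,N)$. The case $k=l=2$ follows from \eqref{eq:log}. By symmetry, assume that $l\ge3$.

Let $0<\eta'\le\min(1,\eta/2)$. If $\eps$ is small enough, then by induction $\bM$ and $(N_1,\dots,N_{l-2},N_{l-1}\oplus N_l)$ have a coupling of cost at most $\eta'm$. The sum of its last column is within $\eta'm$ of $N_{l-1}\oplus N_l$, and these two modules have total weight at most $3m$. If $\eta'$ is small enough, then by induction this column and $(N_{l-1},N_l)$ have a coupling of cost at most $\eta m/2$. Replace the last column by this $k\times2$ array. By \eqref{eq:basic}, the cost of the result is at most the sum of the two costs.
\end{proof}

The next example shows that $\eps$ has to depend on the number of summands.

\begin{example}\label{ex:crown}
Let $P=\{a_1,a_2,b_1,b_2\}$, with $a_i<b_j$ for all $i,j$ and with counting measure. Let $\kk$ be infinite. For a $k\times k$ matrix $T$, let $V(T)$ have the space $\kk^k$ at each point, the map $T$ from $a_1$ to $b_1$, and identity maps elsewhere. Replacing the space at $a_1$ by $\ker(T-T')$ gives a common submodule of $V(T)$ and $V(T')$. So $d(V(T),V(T'))\le2\rk(T-T')$.

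Choose $2k$ distinct scalars $\lambda_i,\lambda_j'$, and let $M_i=V(\lambda_i)$ and $N_j=V(\lambda_j')$. These are pairwise nonisomorphic indecomposables. A diagonal matrix with distinct entries is similar to a companion matrix, and two companion matrices differ in one column. Hence $d(M,N)\le2$, while $w(M)+w(N)=8k$.

We claim that $\rho(\bM,\bN)\ge k$. Nonisomorphic modules have distance at least one. So each row of a coupling either costs at least one or has an entry isomorphic to $M_i$. A column that contains $a\ge1$ of these entries costs at least $\max(1,4a-4)\ge a$. The claim follows.
\end{example}

\subsection{Barcodes of indecomposables}

Let $\cA=\cA_n$. Each module is a finite direct sum of indecomposables $M_i$, and we write $\Bc(M)=\sum_i\delta_{M_i}$.

\begin{definition}
For $h>0$, a module $M$ is \emph{$h$-robust} if $d(M,A\oplus B)\ge h\min(w(A),w(B))$ for all modules $A$ and $B$.
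\end{definition}

\begin{proposition}\label{prop:robust}
Each indecomposable $M\in\cA_n$ is $h$-robust for some $h>0$.
\end{proposition}

\begin{proof}
Fix cells for $M$ as in Section~\ref{sec:grids}. Let $R$ be a relation from $M$ to $A\oplus B$ and let $\eps=\int\df R_p\,d\mu(p)$. Let $\alpha$ be the probability that the random grid $G$ satisfies $A|_G\cong M|_G$ and $B|_G=0$. Define $\beta$ by exchanging $A$ and $B$. Then $\alpha+\beta\le1$, and we may assume that $\alpha\ge\beta$.

Take two independent random grids and let $H$ be the product grid that they generate. It has at most $2^n$ points in each cell, each of which is uniformly distributed there. So with probability at least $1-C_\Gamma\eps$, the relation $R$ is an isomorphism on $H$. Since $M|_H$ is indecomposable, one of $A|_H$ and $B|_H$ is then zero and the other is isomorphic to $M|_H$. Hence
\[
\alpha\ge\alpha^2+\beta^2\ge1-C_\Gamma\eps.
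\]
Integrating over each cell gives $w(A)\ge\alpha w(M)$. Therefore
\[
w(B)\le w(M)+\eps-w(A)\le(1+C_\Gamma w(M))\eps.
\]
Take the infimum over $R$.
\end{proof}

\begin{theorem}\label{thm:barcodes}
Let $\bM$ and $\bN$ be decompositions of $M,N\in\cA_n$ into $h$-robust indecomposables. Then
\[
d(M,N)\le W_1(\Bc(M),\Bc(N))\le(1+4/h)\,\rho(\bM,\bN).
\]
If $M$ and $N$ have pointwise dimension at most $r$, then the right side is at most $2r(1+4/h)\,d(M,N)$.
\end{theorem}

\begin{proof}
The first inequality follows by applying \eqref{eq:basic} to an optimal matching. For the second, let $(X_{ij})$ be a coupling of cost $\eta$. Order the entries of a row by decreasing weight, and divide them into two groups according to the parity of their position. Each group has at least half of the total weight of the entries after the first. By robustness, that total weight is at most $2/h$ times the cost of the row. The same holds for columns.

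Match $M_i$ with $N_j$ if $X_{ij}$ comes first in both its row and its column. The remaining entries have total weight at most $2\eta/h$. Replacing them by zero raises the cost of the coupling by at most $4\eta/h$. By the triangle inequality, the cost of the new coupling is at least the cost of the matching. The last statement is Theorem~\ref{thm:linear}.
\end{proof}

\section{Sharpness}

In this section we construct two long, nearly identical modules whose ends can be exchanged at a cost that is exponentially small in their length. We then use additive invariants to show that cutting them is expensive.

\begin{theorem}\label{thm:sharp}
For every field and every $J\ge1$ there are $M=M_1\oplus M_2$ and $N=N_1\oplus N_2$ in $\cA_2$, of pointwise dimension at most $3\cdot2^J$, such that
\[
8J\le w(M)+w(N)\le CJ,\qquad d(M,N)\le4\cdot2^{-J},\qquad\rho(\bM,\bN)\ge c.
\]
\end{theorem}

For these modules, the upper bounds in Theorems~\ref{thm:linear} and~\ref{thm:log} are both at most $C$. So both are attained up to constants. In particular, there is no estimate of the form $\rho\le Cm^{1-\alpha}\eps^\alpha$ with $\alpha>0$.

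\subsection{The construction}

Let $\cI$ be the set of nonempty intervals $[a,b]$ of integers with $\abs a,\abs b\le3J+1$, ordered by inclusion. We abbreviate $[a,a]$ to $a$. For $\abs a\le3J$ let $h_a=2^{-j/2}$, where $j=J-\lceil\abs a/3\rceil$, and let $h_{\pm(3J+1)}=1$. Choose real numbers $s_a$ with $s_{a+1}-s_a=h_a$. Associate to $[a,b]\in\cI$ the cell
\[
[s_b,s_{b+1})\times[-s_{a+1},-s_a)\subset\R^2.
\]
The union of these cells is order-convex, and the map from it to $\cI$ is monotone. So pulling back and extending by zero turns representations of $\cI$, and their morphisms, into modules and morphisms in $\cA_2$.

We single out some elements of $\cI$, called \emph{blocks}. For a sign $\sigma$ and $0\le j<J$, the \emph{inner block} of level $j$ consists of the integers
\[
a_i=\sigma\bigl(3(J-j)+1-i\bigr),\qquad i=1,2,3,4.
\]
The two \emph{end blocks} consist of $3J\sigma$ and $(3J+1)\sigma$. Neighboring blocks share exactly one integer. Suppose that we are given a vector space $U_a$ for each integer $a$, a vector space $W_B$ for each block $B$, and a map $U_a\to W_B$ for each $a\in B$. These data define a representation of $\cI$. It has the value $U_a$ at $a$, the value $W_B$ at each subinterval of $B$ with at least two elements, with identity maps between these copies, and the value zero elsewhere.

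Let $y_-=x$ and $y_+=1-x$ in $\kk[x]$, and let $V_j^\sigma=\kk[x]/(y_\sigma^{2^j})$. Multiplication by $y_\sigma^{2^j}$ and reduction give an exact sequence
\[
0\to V_j^\sigma\xrightarrow{\ \iota\ }V_{j+1}^\sigma\xrightarrow{\ \pi\ }V_j^\sigma\to0.
\]
For the inner block $B$ of sign $\sigma$ and level $j$, let
\[
W_B=V^\sigma_{j+1}\oplus V^\sigma_j,\qquad U_{a_1}=U_{a_2}=V_j^\sigma,\qquad U_{a_3}=U_{a_4}=V^\sigma_{j+1}.
\]
The four maps to $W_B$ are, in order,
\[
v\mapsto(0,v),\qquad v\mapsto(\iota v,v),\qquad v\mapsto(v,\pi v),\qquad v\mapsto(v,0).
\]
At the shared integer $0$, we identify both $V_J^-$ and $V_J^+$ with the vector space of polynomials of degree less than $2^J$. For the end block of sign $\sigma$, let $W_B=U_{3J\sigma}=V_0^\sigma=\kk$, and let $U_{(3J+1)\sigma}$ be the subspace of dimension $e_\sigma\in\{0,1\}$. Call the resulting module $Z(e_-,e_+)$. Define
\[
M_1=Z(1,1),\qquad M_2=Z(0,0),\qquad N_1=Z(1,0),\qquad N_2=Z(0,1).
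\]

An inner block of level $j$ has ten subintervals. Their cells have areas between $2^{-j-1}$ and $2^{-j}$, and on them $Z(e_-,e_+)$ has dimension between $2^j$ and $3\cdot2^j$. The cell of $a_1$ contributes exactly one to the weight. This gives the bounds on dimension and weight in Theorem~\ref{thm:sharp}.

\begin{lemma}\label{lem:close}
$d(M,N)\le4\cdot2^{-J}$.
\end{lemma}

\begin{proof}
The matrix
\[
\Phi=\begin{pmatrix}1-x&-x\\ x&1+x\end{pmatrix}
\]
has determinant one. So it acts invertibly on $V\oplus V$ for each $\kk[x]$-module $V$, and naturally in $V$. Its first column is $(1,0)$ at $x=0$ and $(0,1)$ at $x=1$. Hence at both ends $\pm(3J+1)$ it maps the given line in $M$ onto the given line in $N$.

The only place where $\Phi$ is not well defined is the minimal element $0\in\cI$, which carries two actions of $x$. These agree on the polynomials of degree less than $2^J-1$. Let $M'\subset M$ be obtained by restricting to pairs of such polynomials at $0$. Then $\Phi$ is an injective morphism from $M'$ to $N$. Both $M/M'$ and $N/\Phi(M')$ have dimension two on a cell of area $2^{-J}$, and they vanish elsewhere.
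\end{proof}

\subsection{The lower bound}

Let $X$ be any representation of $\cI$. For an inner block $B$, let $A_i$ be the image of $X_{a_i}\to X_B$. Consider the following nine equations between subspaces of $X_B$:
\begin{equation}\label{eq:gadget}
\begin{gathered}
A_1+A_4=X_B,\qquad A_2+A_4=X_B,\qquad A_1+A_3=X_B,\qquad A_3+A_4=X_B,\\
A_1\cap A_4=0,\qquad A_2\cap A_4=0,\qquad A_1\cap A_3=0,\qquad A_1\cap A_2=0,\\
A_3\cap A_4=(A_1+A_2)\cap A_4.
\end{gathered}
\end{equation}
Let $\theta_B(X)$ be the sum of the distances $\delta$ between the two sides of these equations, plus the dimensions of the kernels of the four maps $X_{a_i}\to X_B$. By exactness of the sequence above, $\theta_B$ vanishes on each $Z(e_-,e_+)$. Let $\theta=\sum_B2^{-j(B)}\theta_B$, where $j(B)$ is the level of $B$. For the end block $B$ of sign $\sigma$, let
\begin{gather*}
\alpha_\sigma=\dim X_{3J\sigma},\qquad\beta_\sigma=\dim X_{(3J+1)\sigma},\\
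\gamma_\sigma=\dim\coker(X_{(3J+1)\sigma}\to X_B)+\dim\ker(X_{3J\sigma}\to X_B).
\end{gather*}
All of these invariants are nonnegative and additive on direct sums.

\begin{lemma}\label{lem:inequalities}
We have $\alpha_\sigma\le\beta_\sigma+\gamma_\sigma$ and $\abs{\alpha_--\alpha_+}\le C\theta$.
\end{lemma}

\begin{proof}
The first inequality follows by comparing $\alpha_\sigma$ and $\beta_\sigma$ with $\dim X_B$. For the second, fix an inner block and let $u_i=\dim X_{a_i}$. Write $\approx$ for equality up to $C\theta_B$. Then $\dim A_i\approx u_i$. The first three sums and the first three intersections in \eqref{eq:gadget} give $\dim X_B\approx u_1+u_4$, $u_2\approx u_1$ and $u_3\approx u_4$. Using the fourth sum and the fourth intersection as well, we get
\[
\dim(A_3\cap A_4)\approx u_4-u_1,\qquad\dim\bigl((A_1+A_2)\cap A_4\bigr)\approx u_1.
\]
By the last equation, $u_4\approx2u_1$. That is, $\abs{2^{-j-1}u_4-2^{-j}u_1}\le C2^{-j}\theta_B$ for a block of level $j$. Summing over the levels shows that $\alpha_-$ and $\alpha_+$ are both within $C\theta$ of $2^{-J}\dim X_0$.
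\end{proof}

We extend these invariants to all of $\cA_2$. For $v\in[0,1)^2$, the map
\[
[a,b]\mapsto(s_b+v_1h_b,\,-s_{a+1}+v_2h_a)
\]
from $\cI$ to $\R^2$ is monotone. Given $X\in\cA_2$, pull it back along this map, evaluate the invariant, and average over $v$. We keep the same names for the averages. They are nonnegative and additive, they satisfy Lemma~\ref{lem:inequalities}, and their values on $Z(e_-,e_+)$ are unchanged.

\begin{lemma}\label{lem:lipschitz}
The invariants $\theta,\alpha_\pm,\beta_\pm,\gamma_\pm$ are $C$-Lipschitz on $(\cA_2,d)$, with $C$ independent of $J$.
\end{lemma}

\begin{proof}
First pass from a representation $X$ of $\cI$ to a subrepresentation with quotient $Y$. This moves $X_B$ and each $A_i$ by at most $\sum_{I\subset B}\dim Y_I$ in the metric $\delta$. Next pass to a quotient $X/Y$. Identifying subspaces of $X_B/Y_B$ with their preimages in $X_B$ preserves sums, intersections and $\delta$. It replaces $0$ by $Y_B$ and $A_i$ by $A_i+Y_B$. In both cases Lemma~\ref{lem:grassmann} shows that the invariants of the block $B$ change by at most $C\sum_{I\subset B}\dim Y_I$.

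For $Y\in\cA_2$, the average of $\dim Y_I$ over $v$ is the integral of $\dim Y$ over the cell of $I$, divided by the area of that cell. This area is at least $2^{-j-1}$ in an inner block of level $j$, and it is one in an end block. Each $I$ lies in at most two blocks. Hence each averaged invariant changes by at most $Cw(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:close}, only the bound on $\rho$ remains. Let $(X_{ij})$ be a coupling of cost $\eta$. The invariants $\theta$ and $\gamma_\pm$ vanish on $M_1$. They are nonnegative, additive and $C$-Lipschitz, so they are at most $C\eta$ on $X_{11}$ and on $X_{12}$. In the same way, $\beta_+(N_1)=0$ and $\beta_-(N_2)=0$ give $\beta_+(X_{11})\le C\eta$ and $\beta_-(X_{12})\le C\eta$. By Lemma~\ref{lem:inequalities},
\[
\alpha_-(X_{11})\le(\beta_++\gamma_++C\theta)(X_{11})\le C\eta,\qquad
\alpha_-(X_{12})\le(\beta_-+\gamma_-)(X_{12})\le C\eta.
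\]
Therefore $1=\alpha_-(M_1)\le\alpha_-(X_{11})+\alpha_-(X_{12})+C\eta\le C\eta$.
\end{proof}

\section{Duality}\label{sec:duality}

In this section we define the analog for modules of the relative Kantorovich--Rubinstein norm. The field is arbitrary.

\subsection{Additive Lipschitz invariants}

Let $\cS$ be the monoid of isomorphism classes in $\cA$ under direct sum, and let $K(\cS)$ be its Grothendieck group. An \emph{additive invariant} is a monoid homomorphism $\Lambda:\cS\to\R$. It extends linearly to $K(\cS)\otimes\R$.

\begin{definition}
For $x\in K(\cS)\otimes\R$, let $\norm{x}$ be the supremum of $\Lambda(x)$ over the additive invariants that are $1$-Lipschitz for $d$.
\end{definition}

These invariants satisfy $\abs{\Lambda(M)}\le w(M)$, and $w$ is one of them. So $\norm{-}$ is a finite seminorm, and $\norm{x}=w(x)$ on the cone $\cC$ of nonnegative combinations of modules.

\begin{theorem}\label{thm:duality}
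For all $M,N\in\cA$,
\[
\norm{[M]-[N]}=\lim_{k\to\infty}\frac{d(M^k,N^k)}{k}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:basic}, the sequence $d(M^k,N^k)$ is subadditive, so the limit exists. Call it $d_\infty(M,N)$. It is a pseudometric that is subadditive under direct sums and homogeneous under taking powers. Applying a $1$-Lipschitz additive invariant to $M^k$ and $N^k$ shows that $\norm{[M]-[N]}\le d_\infty(M,N)$.

We claim that $d_\infty$ is translation invariant. In $M^k\oplus Q$, replace the copies of $M$ by $N$ one at a time. This gives
\[
d(M^k,N^k)\le2w(Q)+k\,d(M\oplus Q,N\oplus Q),
\]
and so $d_\infty(M,N)\le d(M\oplus Q,N\oplus Q)$. Applying this to powers of $M$, $N$ and $Q$ gives $d_\infty(M,N)\le d_\infty(M\oplus Q,N\oplus Q)$. The reverse inequality is subadditivity.

Hence $d_\infty$ defines a seminorm on $K(\cS)\otimes\Q$. The Hahn--Banach theorem holds, with its usual proof, for real-valued $\Q$-linear functionals. It gives an additive invariant dominated by this seminorm with $\Lambda(M)-\Lambda(N)=d_\infty(M,N)$. Since $d_\infty\le d$, this invariant is $1$-Lipschitz.
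\end{proof}

\begin{remark}
For $\cA_1$, the isometry theorem of \cite{BSS} identifies the $1$-Lipschitz additive invariants with the $1$-Lipschitz functions on the half-plane of intervals that vanish on the diagonal. Here the half-plane has the $\ell^1$ metric. By the duality theorem of \cite{BE24}, $\norm{-}$ is then the relative Kantorovich--Rubinstein norm. The completion of $\cC$ is the cone of $1$-finite relative Radon measures \cite{DL,BE24}.
\end{remark}

\subsection{Finitely presented modules}

\begin{theorem}\label{thm:embedding}
Let $\cA=\cA_n$. Then $\norm{-}$ is a norm, and $M\mapsto[M]$ is a $1$-Lipschitz homeomorphism from $(\cS,d)$ onto its image.
\end{theorem}

\begin{proof}
Let $\Gamma$ be a finite poset with counting measure, and let $Z$ be an indecomposable representation of $\Gamma$. Let $\nu_Z(X)$ be the multiplicity of $Z$ as a summand of $X$. There is a left almost split morphism $Z\to Z'$ \cite[Chapter V]{ARS}. If $Z''$ is its cokernel, then
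\[
\dim\Hom(Z,X)-\dim\Hom(Z',X)+\dim\Hom(Z'',X)
\]
is the dimension of $\Hom(Z,X)$ modulo its radical, which is a fixed positive multiple of $\nu_Z(X)$. For fixed $T$, the dimensions of $\Hom(T,Y)$ and $\Ext^1(T,Y)$ are at most $C_T\sum_p\dim Y_p$. By the long exact sequence, $\dim\Hom(T,-)$ is Lipschitz. Hence so is $\nu_Z$.

Now let $\Gamma$ be a poset of cells with random grid $G$. Let $\nu$ be either some $\nu_Z$ or the total dimension. By \eqref{eq:sampling}, for every measurable $\phi$ with $\abs\phi\le1$, the map $X\mapsto\E[\phi(G)\nu(X|_G)]$ is an additive invariant on $\cA_n$ with Lipschitz constant at most $C_{\Gamma,\nu}$. Taking the supremum over $\phi$, we obtain
\begin{equation}\label{eq:multiplicity}
\E\Bigl\lvert\sum_ic_i\,\nu(X_i|_G)\Bigr\rvert\le C_{\Gamma,\nu}\Bigl\lVert\sum_ic_i[X_i]\Bigr\rVert
\end{equation}
for every finite real combination of modules. Suppose that the $X_i$ are pairwise nonisomorphic indecomposables, and choose the cells for them as in Section~\ref{sec:grids}. Then the $X_i|_G$ are pairwise nonisomorphic indecomposables that do not depend on $G$ up to isomorphism. With $Z=X_i|_G$, the left side of \eqref{eq:multiplicity} is $\abs{c_i}$. So $\norm{-}$ is a norm.

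It remains to show that $\norm{[N_s]-[M]}\to0$ implies $d(N_s,M)\to0$. Choose cells for $M$ of small diameter, in a fixed box whose interior contains the closure of the support of $M$. Apply \eqref{eq:multiplicity} to the total dimension and to the multiplicities of the finitely many indecomposable summands of $M|_G$. These are integers. So for all large $s$ there is a grid $G$ on which they agree for $N_s$ and $M$, and then $N_s|_G\cong M|_G$.

For $p\in\R^n$, let $p^-$ be the greatest point of $G$ with $p^-\le p$, and let $p^+$ be the least point of $G$ that exceeds $p$ in every coordinate. Let $L_p=\im(M_{p^-}\to M_{p^+})$ if both points exist, and let $L_p=0$ otherwise. Then $L\in\cA_n$, and it is a quotient of the submodule of $M$ generated by the spaces on $G$. It depends only on $M|_G$, so it is also a subquotient of $N_s$. By Proposition~\ref{prop:relations},
\[
d(N_s,M)\le w(N_s)-w(M)+2\bigl(w(M)-w(L)\bigr).
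\]
The difference $w(N_s)-w(M)$ tends to zero. The dimensions of $L$ and $M$ differ only near finitely many fixed hyperplanes. So the last term tends to zero with the diameter of the cells, uniformly in $G$.
\end{proof}

\section{The Riesz cone of limits}\label{sec:limits}

In this section we pass from approximate refinement to an exact lattice structure on the completions. Approximate refinements need not converge as their cost tends to zero. However, we will show that approximate common summands of nearly maximal weight do converge.

\subsection{Monoids with approximate refinement}

Let $S$ be a commutative monoid with a pseudometric $d$. Define $\rho$ by \eqref{eq:rho}, with arrays of elements of $S$. We consider the following conditions.
\begin{enumerate}
\item[(R1)] $d(x+x',y+y')\le d(x,y)+d(x',y')$.
\item[(R2)] The function $w(x)=d(x,0)$ is additive.
\item[(R3)] Inequality \eqref{eq:log} holds for all pairs $(x_1,x_2)$ and $(y_1,y_2)$ in $S$.
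\end{enumerate}
Let $\hat S$ be the Hausdorff completion of $S$. Since $\rho$ is $1$-Lipschitz in each of its four arguments, these conditions pass to $\hat S$.

Fix a free ultrafilter on the positive integers. Let $S^*$ be the monoid of sequences in $\hat S$ of bounded weight, with the distance given by the limit along the ultrafilter, and with sequences at distance zero identified. It contains $\hat S$ as the constant sequences. Choosing nearly optimal couplings term by term shows that $S^*$ satisfies (R1)--(R3) and that the infimum defining $\rho$ is attained in $S^*$. Thus $S^*$ has \emph{exact refinement}: if $x_1+x_2=y_1+y_2$, then there is a $2\times2$ array with row sums $x_i$ and column sums $y_j$. Only zero has weight zero, so $\le$ is a partial order on $S^*$.

\begin{lemma}\label{lem:interpolation}
Assume that $S$ satisfies \textup{(R1)--(R3)}. Then $S^*$ is cancellative. If $z,z'\le x,y$ in $S^*$, then there is a $u\in S^*$ with $z,z'\le u\le x,y$.
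\end{lemma}

\begin{proof}
Suppose that $a_0+q_0=b_0+q_0$. Refining repeatedly, we obtain
\[
a_{i-1}=c_i+a_i,\qquad b_{i-1}=c_i+b_i,\qquad q_{i-1}=a_i+q_i=b_i+q_i
\]
for all $i\ge1$. Then $w(a_i)=w(b_i)$ and $\sum_{i\ge1}w(a_i)\le w(q_0)$. By (R1), $d(a_0,b_0)\le d(a_i,b_i)\le2w(a_i)$, which tends to zero. So $a_0=b_0$.

For the second statement, write $x=z+a=z'+a'$ and $y=z+b=z'+b'$. By cancellation, $a+b'=a'+b$. Let $(c_{ij})$ have row sums $a,b'$ and column sums $a',b$, and let $u=z+c_{12}$. Then $u+c_{11}=x$ and $u+c_{22}=y$. Also $x=z'+c_{21}+c_{11}$, so $u=z'+c_{21}$.
\end{proof}

\begin{proposition}\label{prop:lattice}
Assume that $S$ satisfies \textup{(R1)--(R3)}. Then $\hat S$ is cancellative, and it is the positive cone of a lattice ordering on its Grothendieck group.
\end{proposition}

\begin{proof}
Cancellation follows from Lemma~\ref{lem:interpolation}. We will use the following observation twice. A bounded sequence in $\hat S$ converges if all of its subsequences define the same element of $S^*$. Indeed, a sequence that is not Cauchy has two subsequences whose corresponding terms stay a fixed distance apart.

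First, let $z,x\in\hat S$ with $z\le x$ in $S^*$. Then there is a sequence $(a_i)$ in $\hat S$ with $d(z+a_i,x)\to0$. Each subsequence defines a solution of $z+a=x$ in $S^*$, and this solution is unique. So $(a_i)$ converges, and $z\le x$ in $\hat S$. Thus the two orders agree on $\hat S$.

Next, fix $x,y\in\hat S$. For $z\in\hat S$, let
\[
e(z)=\inf_{a,b\in\hat S}\bigl(d(z+a,x)+d(z+b,y)\bigr),\qquad\text{and let}\qquad t=\lim_{\eta\downarrow0}\,\sup\{w(z)\mid e(z)<\eta\}.
\]
Then $t\le w(x)$, and every common lower bound of $x$ and $y$ in $S^*$ has weight at most $t$. Choose $z_i\in\hat S$ with $e(z_i)\to0$ and $w(z_i)\to t$. Any subsequence of $(z_i)$ defines a common lower bound $z\in S^*$ of weight $t$. If $z'$ is another common lower bound, then Lemma~\ref{lem:interpolation} gives a common lower bound $u\ge z,z'$. Since $w(u)\le t=w(z)$, we have $u=z$, and so $z'\le z$. Hence every subsequence defines the greatest lower bound of $x$ and $y$ in $S^*$. By the observation, this element belongs to $\hat S$. So $\hat S$ has pairwise infima.

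Finally, let $p,q\in\hat S$ with $p-q\le x,y$ in the Grothendieck group. Then $p$ and $q$ are both lower bounds of $x+q$ and $y+q$. So $(x+q)\wedge(y+q)=q+u$ for some $u\in\hat S$, and $p\le q+u$. By cancellation $u\le x,y$, and hence $p-q\le x\wedge y$. Thus $x\wedge y$ is also the infimum in the group. Any two elements of the group can be translated into $\hat S$ by a common element, so the group is a lattice.
\end{proof}

\subsection{Limits of modules}

Let $\hat\cS$ be the Hausdorff completion of $(\cS,d)$, and let $\hat\cC$ be that of $(\cC,\norm{-})$.

\begin{theorem}\label{thm:riesz}
The monoid $\hat\cS$ is the positive cone of a lattice-ordered abelian group. The cone $\hat\cC$ is a Riesz cone. Furthermore, there is a measure space $\Omega$ and an isomorphism of convex cones from $\hat\cC$ to $L^1(\Omega)^+$ that takes $w$ to the integral.
\end{theorem}

\begin{proof}
The monoid $\cS$ satisfies (R1)--(R3) by \eqref{eq:basic} and Theorem~\ref{thm:log}. The cone $\cC$ satisfies (R1) and (R2). By density, it suffices to check (R3) for elements $x_1,x_2,y_1,y_2$ with rational coefficients. Let $k$ be a multiple of all of the denominators. Apply \eqref{eq:log} to the modules $kx_i$ and $ky_j$, and divide the coupling by $k$. Since $\norm{[M]-[N]}\le d(M,N)$, this gives \eqref{eq:log} in $\cC$ with $\eps$ replaced by $\frac1kd(kx_1+kx_2,ky_1+ky_2)$. Now let $k\to\infty$ and use Theorem~\ref{thm:duality}.

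By Proposition~\ref{prop:lattice}, $K(\hat\cS)$ is a lattice-ordered group and $K(\hat\cC)$ is a Riesz space. On the latter, $\norm{x}_1=w(x^+)+w(x^-)$ is a lattice norm that is additive on the positive cone. We check that it is complete. Let $x_i\in\hat\cC$ with $\sum_iw(x_i)<\infty$. This series and each of its tails converge in $\hat\cC$, and the weights of the tails tend to zero. So the series converges for $\norm{-}_1$. Taking positive and negative parts, every absolutely convergent series converges. Thus $K(\hat\cC)$ is a Banach lattice whose norm is additive on the positive cone. By Kakutani's theorem \cite{Kak}, it is isometrically lattice isomorphic to some $L^1(\Omega)$.
\end{proof}

Lattice-ordered groups are torsion-free. This has the following consequence for the modules themselves.

\begin{corollary}
Fix $\cA$, an integer $k\ge1$, and $m,\eta>0$. There is an $\eps>0$ such that, for all modules $M$ and $N$ of weight at most $m$, $d(M^k,N^k)<\eps$ implies $d(M,N)<\eta$.
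\end{corollary}

\begin{proof}
A sequence of counterexamples gives $x\ne y$ in $\cS^*$ with $kx=ky$. This contradicts Proposition~\ref{prop:lattice} applied to $\cS^*$.
\end{proof}

\begin{remark}\label{rem:generic}
Theorem~\ref{thm:riesz} cannot be obtained by taking limits of the measures $\Bc(M)$. In Example~\ref{ex:crown}, take an infinite sequence of distinct scalars and let $x_k=\frac1k\sum_{i\le k}[V(\lambda_i)]$. Let $T_k$ be the nilpotent Jordan block of size $k$. Then $x_k$ is within $2/k$ of $\frac1k[V(T_k)]$, and $d(V(T_k)^l,V(T_{kl}))\le2l$. So $(x_k)$ converges in $\hat\cC$, and its limit does not depend on the scalars. On the other hand, the modules $V(\lambda_i)$ are at distance at least one from each other and from zero. Hence the measures $\frac1k\sum_{i\le k}\delta_{V(\lambda_i)}$ are not a Cauchy sequence for $W_1$.
\end{remark}

\end{document}
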